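# Limits of parallel subgradient methods for solving systems of equilibrium problems in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of parallel subgradient evaluations are needed to approximate a common solution of $m$ equilibrium problems on a convex subset of the unit ball of $\mathbb R^d$. The subgradients are bounded, and no Lipschitz-type condition is assumed. For monotone bifunctions we give an algorithm which uses $O(md\log(m/\varepsilon))$ evaluations on one processor. For $m\le c\sqrt d/\log d$ and $\varepsilon=d^{-2}$, every deterministic algorithm with one processor for each problem needs $\Omega(md)$ rounds, so the $m$ processors gain at most a logarithmic factor. At the same accuracy, randomized algorithms with polynomially many processors need $\Omega(\sqrt{md/\log d})$ rounds when $m\le c\sqrt{d/\log d}$. Up to logarithms this reaches $d^{3/4}$, beyond the lower bound $\sqrt d$ known for convex minimization. Finally, suppose the bifunctions are pseudomonotone and paramonotone only with respect to their solution sets. Then finding a local (Goldstein-type) $d^{-2}$-solution takes $d^2$ rounds up to logarithmic factors, whether there is one processor for each problem or polynomially many.

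*AMS Mathematics Subject Classification (2010):* 68W10; 68Q17; 90C33; 65K15.

*Key words and phrases:* system of equilibrium problems; monotone bifunction; diagonal subgradient method; parallel algorithm; oracle complexity

## 1. Introduction

Let $C$ be a closed convex set and let $f_1,\dots,f_m:C\times C\to\mathbb R$ be bifunctions. The associated *system of equilibrium problems* is

$$\text{find } z\in C \text{ such that } f_i(z,v)\ge0\quad\text{for all } v\in C,\ i=1,\dots,m. \tag{1.1}$$

Santos and Scheimberg [17] treated the case $m=1$ by projected steps along diagonal subgradients. Hieu [11] applied such steps to all the $f_i$ simultaneously. Gebrie and Wangkeeree [8] extended this parallel scheme to split systems with fixed point constraints, which contain (1.1) as a special case. These methods have two attractions. Each bifunction can be given to its own processor, and the $f_i$ require neither resolvents nor a Lipschitz-type condition.

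We ask how much time the parallelism can save. We work in $\mathbb R^d$ and count rounds of simultaneous subgradient evaluations, treating all other computation as free.

For convex minimization this question goes back to Nemirovski [14]; see also [3, 5] and the account in [12]. Bubeck, Jiang, Lee, Li and Sidford [4] proved that randomized algorithms with polynomially many processors need about $\sqrt d$ rounds. We know of no larger published lower bound in that model for a convex or monotone problem at polynomially small accuracy. In the other direction, cutting plane methods solve one monotone problem with $O(d\log(1/\varepsilon))$ evaluations [15]. For variational inequalities with Lipschitz operators, essentially the same number of rounds suffices for any $m$, by the argument of [1] (Remark 3.10).

Without a Lipschitz-type condition, systems behave differently. We prove three results under the normalization and solution concepts of Section 2. All lower bounds are at accuracy $\varepsilon=d^{-2}$.

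1. *One processor for each problem gives almost no speed-up.* A monotone system can be solved with $O(md\log(m/\varepsilon))$ evaluations on a single processor. If $m\le \sqrt d/(768\ln d)$, every deterministic algorithm which evaluates each bifunction at most once per round needs more than $md/24$ rounds (Theorems 3.1 and 3.4).

2. *The bound $\sqrt d$ is exceeded.* Randomized algorithms with $Q$ freely allocated evaluations per round need $\Omega(\sqrt{md/\log(dQ)})$ rounds on monotone systems with $m\le c\sqrt{d/\log(dQ)}$ (Theorem 3.5). We do not prove a matching upper bound for this result.

3. *Under the assumptions that [8] places on the $f_i$, the complexity is quadratic.* A local $\varepsilon$-solution can be found in $O(d^2\log^2(1/\varepsilon))$ rounds with one processor for each problem. Randomized algorithms need $\Omega(d^2/\log^2(dQ))$ rounds, even for $m=1$ (Theorems 3.8 and 3.9).

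The lower bounds concern an oracle which returns one diagonal subgradient per query. They do not cover methods which compute resolvents or proximal mappings of the bifunctions.

The first two lower bounds come from one construction. A violation of the $i$-th problem can be detected only after a long search for a multiplier, and that search cannot begin until the previous problem has disclosed a hidden vector. All the multipliers vanish at the solution, so all the problems can use the same coordinates for them.

Several ingredients come from earlier work. The resisting oracle is that of Nemirovski and Yudin [16], and Lemma 2.5 is a homogeneous variant of the wall function of [4]. Chains distributed among several functions appear in [2, 18]. Algorithm 3.1 combines accuracy certificates [15] with primal–dual cuts in the spirit of projective splitting [7]. A comparable evaluation count for sums of convex functions was obtained in [6]. The nested loops of Algorithm 3.2 follow the pattern of combined relaxation methods [13] and of [1].

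Section 2 fixes the model and gives four lemmas. Section 3 contains the algorithms and the lower bounds.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$ and $\hat p=p/\|p\|$, with $\hat 0=0$.

**Definition 2.1.** System (1.1) is *normalized* if the following hold.

- $C$ is a known nonempty compact convex subset of the unit ball of $\mathbb R^d$.
- $f_i(u,u)=0$, and $f_i(u,\cdot)$ is convex and $1$-Lipschitz on $C$.
- The system has a solution.
- An oracle answers each *query* $(i,u)$, $u\in C$, with a vector $w$ of its choice such that

$$\|w\|\le1,\qquad f_i(u,v)\ge\langle w,v-u\rangle\quad\text{for all }v\in C. \tag{2.1}$$

In each *round* an algorithm submits a batch of queries, which may depend on all earlier answers.

We consider two conditions on a bifunction $f$.

**Condition M.** $f(u,v)+f(v,u)\le0$ for all $u,v\in C$.

**Condition P.** The function $f(\cdot,v)$ is upper semicontinuous for every $v$. If $z$ solves the equilibrium problem of $f$, then $f(u,z)\le0$ for all $u\in C$, and equality implies that $u$ is also a solution.

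Condition P consists of (B2)–(B4) in Condition I of [8]. The normalization supplies the remaining parts, with the boundedness assumption (B5) read as a bound on the subgradients that the oracle returns.

**Definition 2.2.** A point $u\in C$ is a *weak $\varepsilon$-solution* if $f_i(v,u)\le\varepsilon$ for all $i$ and all $v\in C$. It is a *local $\varepsilon$-solution* if for all $i$ and all $v\in C$ there is $u'\in C$ with $\|u'-u\|\le\varepsilon$ and $f_i(u',v)\ge-\varepsilon$.

The second notion is modelled on Goldstein stationarity [9]. Under upper semicontinuity, limit points of local $\varepsilon$-solutions as $\varepsilon\to0$ solve (1.1). Under Condition M, a local $\varepsilon$-solution is a weak $2\varepsilon$-solution.

**Lemma 2.3.** *Let $Z\subset\mathbb R^D$ be nonempty, compact and convex, with diameter at most $\Delta$. Let $0<\mu\le G\Delta$ and $N=1+\lceil3D\ln(G\Delta/\mu)\rceil$. Put $Z_1=Z$, let $p_l$ be the centroid of $Z_l$, and put*

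$$Z_{l+1}=\{p\in Z_l:\langle g_l,p-p_l\rangle\le0\},$$

*where $\|g_l\|\le G$. Then no $p\in Z$ satisfies $\langle g_l,p-p_l\rangle\le-\mu$ for all $l\le N$.*

*Proof.* Take volumes in the affine hull of $Z$. If such a $p$ exists, no $g_l$ is constant on $Z$. By Grünbaum's theorem [10], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. On the other hand, $Z_{N+1}\supset p+\theta(Z-p)$ with $\theta=\mu/(G\Delta)$. Hence $\theta^D\le(1-1/e)^N<\theta^D$, a contradiction. □

We call this the *cutting procedure on $Z$ with margin $\mu$*.

Given a unit vector $e$ and a threshold $\delta\in(0,1)$, we say that $p$ is *blind* to $e$ if $|\langle e,p\rangle|\le\delta\|p\|$. When $e$ lies in one block of coordinates, this refers to the part of $p$ in that block.

**Lemma 2.4.** *If $e$ is uniform on the unit sphere of a subspace of dimension at least $k$, then*

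$$\mathbb E\exp(\theta\langle e,p\rangle)\le\exp\big(\theta^2\|p\|^2/(2k)\big),\qquad\theta\in\mathbb R.$$

*In particular, a fixed $p$ fails to be blind to $e$ with probability at most $2\exp(-k\delta^2/2)$.*

*Proof.* The odd moments of $\langle e,p\rangle$ vanish, and the moment of order $2j$ is at most $(2j-1)!!\,\|p\|^{2j}/k^j$. Sum the exponential series and apply Markov's inequality. □

**Lemma 2.5.** *For a unit vector $e$ with threshold $\delta$, put*

$$\varphi_e(p)=\max\Big\{-\langle e,p\rangle,\ \max\{\langle a,p\rangle:\|a\|\le\delta,\ \langle a,e\rangle\le\delta^2\}\Big\}.$$

*Then $\varphi_e$ is nonnegative, convex and $1$-Lipschitz, with $\varphi_e(0)=0$ and $\varphi_e(e)=\delta^2$. If $p$ is blind to $e$, then*

$$\varphi_e(p)=\delta\|p\|\ge|\langle e,p\rangle|,\qquad\delta\hat p\in\partial\varphi_e(p).$$

*Proof.* The function is the support function of a subset of the unit ball containing $0$. At $p=e$ the maximum is attained by $a=\delta^2e$. At a blind point, $a=\delta\hat p$ is admissible and attains the maximum. □

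At blind points we always select the subgradient $\delta\hat p$, which does not depend on $e$. Elsewhere we use the subgradient of least norm.

When at most $Q$ queries in total are allowed per round, we write

$$\ell=\lceil128\ln(2dQ)\rceil .$$

**Lemma 2.6.** *Let an oracle depend on random unit vectors $h_1,\dots,h_S$, where $S\le d^2$ and $h_s$ has a fixed block and a fixed threshold $\delta_s$. Suppose that for each $0\le t<S$:*

*(i) given $h_1,\dots,h_t$, each $h_s$ with $s>t$ is uniform on the unit sphere of a subspace of dimension at least $\ell/(16\delta_s^2)$;*

*(ii) some function $\Phi_t$ of the query and of $h_1,\dots,h_{t+1}$ equals the oracle's answer whenever the query is blind to all $h_s$ with $s>t$.*

*Then the output of any randomized algorithm with fewer than $S$ rounds of at most $Q$ queries is blind to $h_S$ with probability at least $7/8$.*

*Proof.* Fix the random seed, and consider the auxiliary run in which round $t$ is answered by $\Phi_{t-1}$. Its queries in round $t$ depend only on $h_1,\dots,h_{t-1}$, and its output depends only on $h_1,\dots,h_{S-1}$.

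Consider the event that, for every $t$, the queries of round $t$ are blind to all $h_s$ with $s\ge t$, and the output is blind to $h_S$. By (i) and Lemma 2.4, it fails with probability at most $2S^2Qe^{-\ell/32}\le1/8$. On this event, (ii) and induction on $t$ show that the auxiliary run is the true run. □

## 3. Main results

### 3.1. Algorithm for monotone systems on one processor

For $\mathbf v=(v_1,\dots,v_m)$, let $P$ be the orthogonal projection given by $(P\mathbf v)_i=v_i-\frac1m\sum_jv_j$. To a query $(i,u)$ with answer $w$ we attach the affine function

$$q(\mathbf v)=\langle w,u-v_i\rangle+\gamma\langle(P\mathbf v)_i,u\rangle. \tag{3.1}$$

**Algorithm 3.1**

**Initialization:** Given $\varepsilon\in(0,1/2]$, put $\gamma=\varepsilon/12$ and $\mu=\gamma\varepsilon^2/36$. Query each problem once at an arbitrary point. Start the cutting procedure with margin $\mu/m$, $G=3$ and $\Delta=7\sqrt m$ on

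$$Z=\Big\{(\mathbf v,r)\in C^m\times[-3,3]^m:\ \sum_ir_i\ge\mu+\gamma\|P\mathbf v\|^2\Big\}.$$

**Step 1.** At the current centroid $(\mathbf v,r)$, choose $i$ with $r_i-\gamma\langle(P\mathbf v)_i,v_i\rangle\ge\mu/m$.

**Step 2.** Query $(i,v_i)$ and form $q$ by (3.1). Cut with the gradient of $(\mathbf v',r')\mapsto r_i'-q(\mathbf v')$. If fewer than the $N$ cuts of Lemma 2.3 have been made, go to Step 1.

**Step 3.** Let $u_{il}$ and $q_{il}$ be the points and functions recorded for problem $i$. Choose probability vectors $(\lambda_{il})_l$, one for each $i$, minimizing

$$\max_{\mathbf v\in C^m}\Big[\sum_{i,l}\lambda_{il}q_{il}(\mathbf v)-\gamma\|P\mathbf v\|^2\Big]. \tag{3.2}$$

Put $u_i=\sum_l\lambda_{il}u_{il}$ and output $\bar u=\frac1m\sum_iu_i$.

The index in Step 1 exists because $\sum_i\langle(P\mathbf v)_i,v_i\rangle=\|P\mathbf v\|^2$. It is found without calling the oracle, so each cut costs only one query.

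**Theorem 3.1.** *For a normalized system satisfying Condition M, Algorithm 3.1 finds a weak $\varepsilon$-solution with $O(md\ln(m/\varepsilon))$ queries in total.*

*Proof.* The set $Z$ is nonempty, compact and convex, and has dimension at most $m(d+1)$. The stated values of $G$ and $\Delta$ are valid, which gives the number of queries.

Each function $r_i'-q(\mathbf v')$ in Step 2 is at least $\mu/m$ at the centroid where it was formed. Given $\mathbf v\in C^m$, put $r_i=\min_lq_{il}(\mathbf v)\in[-3,3]$. All these functions are nonpositive at $(\mathbf v,r)$, so $(\mathbf v,r)\notin Z$ by Lemma 2.3. Thus

$$\sum_i\min_lq_{il}(\mathbf v)-\gamma\|P\mathbf v\|^2<\mu\quad\text{for all }\mathbf v\in C^m.$$

By the minimax theorem, the minimum of (3.2) is at most $\mu$.

Monotonicity and (2.1) give $f_i(v,u)\le\langle w,u-v\rangle$ for every query $(i,u)$ with answer $w$. With $\mathbf u=(u_1,\dots,u_m)$, convexity therefore yields

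$$\sum_if_i(v_i,u_i)+\gamma\langle P\mathbf v,\mathbf u-\mathbf v\rangle\le\mu\quad\text{for all }\mathbf v\in C^m. \tag{3.3}$$

Let $z$ solve (1.1), and first take $v_i=(u_i+z)/2$. Since

$$0=2f_i(v_i,v_i)\le f_i(v_i,u_i)+f_i(v_i,z)\le f_i(v_i,u_i),$$

inequality (3.3) gives $\gamma\|P\mathbf u\|^2/4\le\mu$. Hence $\|P\mathbf u\|\le\varepsilon/3$.

Next fix $i$ and $v\in C$, and take $v_i=v$ and $v_j=z$ for $j\ne i$. Then $\|P\mathbf v\|\le2$ and $f_j(z,u_j)\ge0$, so (3.3) gives $f_i(v,u_i)\le\mu+5\gamma$. Consequently $f_i(v,\bar u)\le\mu+5\gamma+\varepsilon/3<\varepsilon$. □

### 3.2. A chain of monotone problems

Let $m\le\sqrt d/16$, $\alpha=1/(4\sqrt m)$ and $\Lambda=2\sqrt d$. We use points $(x,y)$ with $x=(x_1,\dots,x_m)$, $x_j\in\mathbb R^k$ and $y\in\mathbb R^{k'}$, where $mk+k'\le d$. Unused coordinates are set to zero. Let $C_0$ be the product of the $m+1$ unit balls.

Choose a unit vector $b_j$ with threshold $\alpha$ in the block of $x_j$, and put

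$$\xi_j=\langle b_j,x_j\rangle,\qquad\omega_j=\max\{\alpha^2,\varphi_{b_j}(x_j)\},\qquad\xi_0=1,\qquad\omega_0=\alpha^2.$$

For each $i$, choose a concave function $\sigma_i$, a linear function $\eta_i$ and a convex function $\tau_i$ of $y$. We require that they are $\sqrt d$-Lipschitz, vanish at $0$, and satisfy:

(C1) $\sigma_i\le\eta_i$ and $\tau_i\ge\max\{0,-\sigma_i\}$.

(C2) At some unit vector $y_i^*$ we have $\eta_i=1$, $\sigma_i+\tau_i\ge1$ and $\tau_i\le\alpha^2$.

On $C_0$ define

$$A_i=(\xi_{i-1}-\omega_{i-1})_+\in[0,1],\qquad B_i=\xi_i+\omega_i\in[0,2],$$

$$s_i=\sigma_i+\tau_i\in[0,\Lambda],\qquad t_i=(\eta_i-\tau_i)_+\in[0,\Lambda],$$

and

$$L_i(x,y)=\Lambda(\omega_{i-1}+\omega_i-2\alpha^2)+A_is_i-B_it_i-3\tau_i,$$

$$f_i\big((x,y),(x',y')\big)=L_i(x',y)-L_i(x,y'). \tag{3.4}$$

With $R=\sqrt{m+1}$, the *chain system* consists of the bifunctions $f_i(Ru,Rv)/(3\Lambda R)$ on $C=C_0/R$. We describe its points and queries in the coordinates of $C_0$.

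**Lemma 3.2.** *The chain system is normalized, and its bifunctions are continuous and satisfy Condition M. No weak $d^{-2}$-solution is blind to $b_m$.*

*Proof.* Up to terms independent of $x$, the function $L_i$ equals

$$(\Lambda-s_i)\omega_{i-1}+s_i\max\{\omega_{i-1},\xi_{i-1}\}+(\Lambda-t_i)\omega_i-t_i\xi_i. \tag{3.5}$$

Up to terms independent of $y$, it equals

$$A_i\sigma_i-B_i\max\{\eta_i,\tau_i\}-(3-A_i-B_i)\tau_i. \tag{3.6}$$

Hence $L_i$ is convex in $x$ and concave in $y$, and $f_i(u,\cdot)$ is convex and $3\Lambda$-Lipschitz. Moreover $f_i(u,v)=-f_i(v,u)$.

At $x^*=(b_1,\dots,b_m)$ we have $\omega_j=\alpha^2$ and $A_i\le1\le B_i$. By (C1),

$$L_i(x^*,y)\le(\sigma_i+\tau_i)-(\eta_i-\tau_i)-3\tau_i\le0\le L_i(x,0).$$

Therefore $(x^*,0)$ solves all $m$ problems.

Let $(x,y)$ be a weak $d^{-2}$-solution of the chain system. The bound on $m$ gives $3\Lambda Rd^{-2}\le3\alpha^2$. Testing problem $i$ at $(x^*,y_i^*)$, we obtain

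$$L_i(x,y_i^*)\le3\alpha^2+L_i(x^*,y)\le3\alpha^2.$$

At $y_i^*$ we have $s_i\ge1\ge t_i$ by (C2), so

$$L_i(x,y_i^*)\ge(\omega_{i-1}+\omega_i-2\alpha^2)+A_i-B_i-3\alpha^2\ge\xi_{i-1}-\xi_i-5\alpha^2.$$

Thus $\xi_{i-1}-\xi_i\le8\alpha^2=1/(2m)$ for all $i$, and $\xi_m\ge1/2$. A point blind to $b_m$ has $\xi_m\le\alpha\le1/4$. □

We now specify the oracle. Let $\omega_j'$ be $0$ if $\omega_j=\alpha^2$, and the selected subgradient of $\varphi_{b_j}$ otherwise. Let $\tau_i'$ be a subgradient of $\tau_i$ and $\sigma_i'$ a supergradient of $\sigma_i$. By (3.5) and (3.6), the vector with blocks

$$\begin{aligned}
x_{i-1}&:\quad\Lambda\omega_{i-1}'+\mathbf 1_{\{A_i>0\}}\,s_i\,(b_{i-1}-\omega_{i-1}'),\\
x_i&:\quad\Lambda\omega_i'-t_i(b_i+\omega_i'),\\
y&:\quad3\tau_i'-A_i(\sigma_i'+\tau_i')+\mathbf 1_{\{t_i>0\}}B_i(\nabla\eta_i-\tau_i'),
\end{aligned} \tag{3.7}$$

and zeros elsewhere, is a diagonal subgradient of $f_i$. The first line is absent for $i=1$. The oracle returns this vector divided by $3\Lambda$.

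*Remark 3.3.* Both lower bounds below rest on three properties of (3.7).

(a) If the query is blind to $b_j$, then $\omega_j$ and $\omega_j'$ can be computed without $b_j$, and $A_{j+1}=0$ when $j<m$.

(b) If $A_i=0$, then $b_{i-1}$ and $\sigma_i$ enter only through $\omega_{i-1}$, $\tau_i$ and their subgradients.

(c) If $t_i=0$, then $b_i$ enters only through $\omega_i'$, and $\nabla\eta_i$ does not appear.

### 3.3. Lower bound for processors assigned to the problems

**Theorem 3.4.** *Let $1\le m\le\sqrt d/(768\ln d)$ and $1\le K\le d/12$. Suppose that a deterministic algorithm queries each problem at most $K$ times per round, and finds a weak $d^{-2}$-solution of every normalized system of $m$ continuous bifunctions on $\mathbb R^d$ satisfying Condition M. Then it needs more than $md/(24K)$ rounds on some such system.*

*Proof.* Put

$$k=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad k'=\Big\lfloor\frac d2\Big\rfloor,\qquad n=\Big\lfloor\frac{k'}{2K+2}\Big\rfloor\ge\frac d{24K},\qquad\delta^2=\frac{16\ln d}{k'}.$$

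Suppose that the algorithm always stops after $mn$ rounds. It then makes fewer than $d^2$ queries. Divide the rounds into $m$ stages of $n$ rounds each. We construct a chain system while the algorithm runs. A repeated query receives its earlier answer.

Let $E_i$ be the set consisting of $0$ and the $y$-parts of the queries made to problem $i$ before stage $i$. During stage $i$ we choose orthonormal vectors $e_{i1},\dots,e_{in}\in\mathbb R^{k'}$ and put

$$\sigma_i(y)=\sqrt n\min_j\langle e_{ij},y\rangle,\qquad\eta_i(y)=\sqrt n\langle e_{in},y\rangle,\qquad y_i^*=\frac1{\sqrt n}\sum_je_{ij},$$

$$\tau_i(y)=\max\Big\{-\sigma_i(y),\ \delta\sqrt n\max_{p\in E_i}\langle\hat p,y\rangle\Big\}.$$

We choose $b_i$ at the end of stage $i$. The choices will have the following properties.

(D1) All queries made in stages $1,\dots,i$ are blind to $b_i$. The output is blind to $b_m$.

(D2) The vector $e_{ij}$ is orthogonal to the $y$-parts of the queries made to problem $i$ in the first $j$ rounds of stage $i$.

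(D3) Every $p\in E_i$ is blind, with threshold $\delta$, to $e_{i1},\dots,e_{in}$ and to $y_i^*$.

*The answers.* Granting these properties, we can answer each query to problem $i$ by (3.7) using only vectors already chosen.

Before stage $i$, (D1) gives $A_i=0$. By (D3), $\tau_i(y)=\delta\sqrt n\|y\|$ and $t_i=0$, and we may take $\tau_i'=\delta\sqrt n\,\hat y$. By Remark 3.3, the answer involves no hidden vector.

In round $j$ of stage $i$, we choose $e_{ij}$ after seeing the queries. By (D2), $\langle e_{il},y\rangle=0$ for all $l\ge j$. Hence the minimum defining $\sigma_i(y)$ is attained at an index at most $j$. So $\sigma_i$, $\tau_i$ and valid choices of $\sigma_i'$, $\tau_i'$ are available. Also $\eta_i(y)=0$, so $t_i=0$. By (D1) and Remark 3.3, $b_i$ is not needed.

After stage $i$, the function $L_i$ is completely determined.

*The choices.* In round $j$ of stage $i$, draw $e_{ij}$ uniformly among the unit vectors that satisfy (D2) and are orthogonal to $e_{i1},\dots,e_{i,j-1}$. Answer by the rules above. The available subspace has dimension at least $k'-n(K+1)\ge k'/2$.

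The set $E_i$ is fixed before the stage begins. Applying Lemma 2.4 conditionally at each draw shows that $\langle y_i^*,p\rangle$ obeys the same exponential moment bound as each $\langle e_{ij},p\rangle$. Thus (D3) fails with probability at most

$$2(n+1)d^2\exp(-k'\delta^2/4)=2(n+1)d^{-2}<1.$$

We fix a realization for which it holds.

A uniform unit vector $b_i$ violates (D1) with probability at most $2d^2\exp(-k/(32m))<1$, so a suitable $b_i$ exists. This includes the case $i=m$, because no answer, and hence no output, depends on $b_m$.

Finally, (C1) and the Lipschitz bounds are immediate. We have $\sigma_i(y_i^*)=\eta_i(y_i^*)=1$, and (D3) gives

$$\tau_i(y_i^*)\le\delta^2\sqrt n\le\frac{48\ln d}{\sqrt d}\le\frac1{16m}.$$

So (C2) holds. By (D1) and Lemma 3.2, the output is not a weak $d^{-2}$-solution. □

For $K=1$ and $m$ in this range, Theorems 3.1 and 3.4 place the optimal deterministic number of rounds between $md/24$ and $O(md\ln d)$. The upper bound uses only one processor.

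### 3.4. Lower bound for randomized algorithms with many processors

**Theorem 3.5.** *Let $4m^2\ell\le d$, where $\ell=\lceil128\ln(2dQ)\rceil$. Consider a randomized algorithm with at most $Q$ queries per round and at most $\sqrt{md/(4\ell)}$ rounds. There is a normalized system of $m$ continuous bifunctions on $\mathbb R^d$ satisfying Condition M for which it finds a weak $d^{-2}$-solution with probability at most $1/8$.*

*Proof.* Put $n=\lfloor\sqrt{d/(4m\ell)}\rfloor\ge1$, $\delta^2=1/(32mn)$ and $k=m\ell$. Split $y$ into $n$ blocks $y_1,\dots,y_n$ of dimension $2mn\ell$. The total dimension is $m^2\ell+2mn^2\ell\le d$.

Choose independent uniform unit vectors $b_i$ in the block of $x_i$ and $e_{ij}$ in the block of $y_j$. Give $e_{ij}$ the threshold $\delta$, and define

$$\eta_{ij}=\sqrt n\langle e_{ij},y_j\rangle,\qquad\phi_{ij}=\sqrt n\,\varphi_{e_{ij}}(y_j),\qquad\pi_{ij}=-\eta_{ij}+\phi_{ij}+2\sum_{l>j}\phi_{il},$$

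$$\sigma_i=-\max_j\pi_{ij},\qquad\eta_i=\eta_{in},\qquad\tau_i=2\sum_j\phi_{ij}.$$

These functions are $2n$-Lipschitz, and $2n\le\sqrt d$. Property (C1) follows from $\phi_{ij}\ge\max\{0,-\eta_{ij}\}$.

At $y_i^*=(e_{i1},\dots,e_{in})/\sqrt n$ we have $\eta_{ij}=1$ and $\phi_{ij}=\delta^2$. Hence $\tau_i=2n\delta^2=\alpha^2$ and $\sigma_i+\tau_i=1+\delta^2$ there, which proves (C2).

In (3.7) we use the selected subgradients of the $\varphi_{e_{ij}}$, and we form $\sigma_i'$ from the smallest index maximizing $\pi_{ij}$. Order the $S=m(n+1)$ hidden vectors as

$$e_{11},\dots,e_{1n},b_1,\ e_{21},\dots,e_{2n},b_2,\ \dots,\ e_{m1},\dots,e_{mn},b_m. \tag{3.8}$$

Condition (i) of Lemma 2.6 holds by the choice of dimensions.

To check (ii), consider a query to problem $i$ which is blind to all vectors after position $t$. By Lemma 2.5, all $\omega_j$ and $\phi_{ij}$, and their selected subgradients, can be computed from the first $t$ vectors. The same is then true of $\tau_i$ and $\tau_i'$. Two groups of terms remain.

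*Terms containing $A_i$.* If $b_{i-1}$ comes after position $t$, they vanish by Remark 3.3. Otherwise, or if $i=1$, the number $A_i$ is known. Whenever $j<n$ and the query is blind to $e_{ij}$,

$$\pi_{ij}-\pi_{i,j+1}=(\phi_{ij}-\eta_{ij})+(\phi_{i,j+1}+\eta_{i,j+1})\ge0.$$

So the smallest maximizing index belongs to a vector in position at most $t+1$. The first $t+1$ vectors therefore determine $\sigma_i$ and $\sigma_i'$.

*Terms containing $t_i$.* If $e_{in}$ comes after position $t$, then $\eta_i\le\phi_{in}\le\tau_i$, and these terms vanish. Otherwise $b_i$ has position at most $t+1$, and they can be computed.

This proves (ii). Since $S>\sqrt{md/(4\ell)}$, Lemmas 2.6 and 3.2 bound the success probability on the random system by $1/8$. The same bound then holds for some realization. □

Adding zero bifunctions to the system gives the following.

**Corollary 3.6.** *Let $m\ge\sqrt d$ and let $Q$ be bounded by a fixed power of $d$. A randomized algorithm with $Q$ queries per round which finds a weak $d^{-2}$-solution of every normalized monotone system with probability at least $1/2$ needs $\Omega\big((d/\ln d)^{3/4}\big)$ rounds.*

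*Remark 3.7.* The bifunctions (3.4) satisfy Condition II of [8]. Since they come from convex–concave functions, Theorems 3.4 and 3.5 already apply to finding a common saddle point of $m$ Lipschitz convex–concave functions from their subgradients.

### 3.5. Algorithm and lower bound without monotonicity

**Algorithm 3.2**

**Initialization:** Given $\varepsilon\in(0,1/2]$, start an outer cutting procedure on $C$ with margin $\varepsilon^2/16$. Both procedures use $G=1$ and $\Delta=2$.

**Step 1.** Let $c$ be the current outer centroid.

**Step 2.** For each $i$ in parallel, run a new cutting procedure on $C$ with margin $\varepsilon/4$. At its centroid $v$, query problem $i$ at $u=c+\frac\varepsilon8(v-c)$, and cut with the answer $w$.

**Step 3.** If some pair $(v,w)$ from Step 2 satisfies $\langle w,v-c\rangle\le-\varepsilon/2$, use $w$ as the outer cut and go to Step 1. Otherwise output $c$.

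**Theorem 3.8.** *For a normalized system satisfying Condition P, Algorithm 3.2 finds a local $\varepsilon$-solution in $O(d^2\ln^2(1/\varepsilon))$ rounds, with one query to each problem per round.*

*Proof.* Let $z$ solve (1.1). Every answer satisfies $\langle w,z-u\rangle\le f_i(u,z)\le0$. Every outer cut therefore satisfies

$$\langle w,z-c\rangle\le\langle w,u-c\rangle\le-\varepsilon^2/16.$$

By Lemma 2.3, the algorithm stops after $O(d\ln(1/\varepsilon))$ outer steps. Each of them takes $O(d\ln(1/\varepsilon))$ rounds.

Suppose that the output $c$ is not a local $\varepsilon$-solution. Then there are $i$ and $v^*\in C$ such that $f_i(u,v^*)<-\varepsilon$ whenever $u\in C$ and $\|u-c\|\le\varepsilon$. In the last inner run for problem $i$, we always have $\|u-c\|\le\varepsilon/4$ and $\langle w,c-v\rangle<\varepsilon/2$. Hence at every step

$$\langle w,v^*-v\rangle=\langle w,v^*-u\rangle+\langle w,u-c\rangle+\langle w,c-v\rangle<-\varepsilon/4.$$

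This contradicts Lemma 2.3. □

**Theorem 3.9.** *Let $d\ge50\ell$, where $\ell=\lceil128\ln(2dQ)\rceil$. Consider a randomized algorithm with at most $Q$ queries per round and at most $(d/(50\ell))^2$ rounds. There is a normalized system on $\mathbb R^d$ with $m=1$ satisfying Condition P for which it finds a local $d^{-2}$-solution with probability at most $1/4$.*

*Proof.* Put $k=\lfloor(d-1)/3\rfloor$, $n=\lfloor k/(8\ell)\rfloor\ge d/(50\ell)$, $\delta=1/(8\sqrt n)$ and $S=n(n+1)$. The algorithm uses fewer than $S$ rounds. Let $C$ be the unit ball of the space of points

$$u=(x,y^0,y^1,\zeta)\in(\mathbb R^k)^3\times\mathbb R.$$

*Construction.* Choose independent uniformly distributed orthonormal frames: $b_1,\dots,b_n$ in the block of $x$ and, for each $i\le n$, $e_{i1},\dots,e_{in}$ in the block of $y^{i\bmod2}$. All thresholds equal $\delta$. Choose $\zeta^*$ independently and uniformly in $[0,1/2]$. Put

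$$x^*=4\delta\sum_ib_i,\qquad y_i^*=4\delta\sum_je_{ij},\qquad z=(x^*,0,0,\zeta^*).$$

Then $\|x^*\|=\|y_i^*\|=1/2$. Define

$$\psi(x)=\min\Big\{n+1,\ \min_{1\le a\le n}\Big[a+\frac n\delta\big(\langle b_a,x\rangle-\delta\big)_+\Big]\Big\}.$$

Call $i=\lfloor\psi(x)\rfloor$ the *stage* of $u$, and write $y=y^{i\bmod2}$. Define $F_0(u)$ by the first of the following rules that applies.

1. If $i=n+1$, then $F_0(u)=0$.
2. If $\langle e_{ij},y\rangle\le\delta\|y\|$ for some $j$, take the smallest such $j$. Then $F_0(u)$ equals $\delta\hat y-e_{ij}$ in the block of $y$, and $0$ elsewhere.
3. Otherwise, let $a\le i$ be the smallest index attaining $\psi(x)$. Then $F_0(u)$ equals $-b_a$ in the block of $x$, and $0$ elsewhere.

In case 3 we have $\langle b_a,x\rangle<2\delta$, while $\langle b_a,x^*\rangle=4\delta$. It follows that $\langle F_0(u),u-z\rangle\ge0$ in all three cases.

To make this inequality strict, put $\rho=(32SQ\,2^{SQ})^{-1}$. Let $H(u)=u-z$ if $|\zeta-\zeta^*|\le\rho$, and $H(u)=(0,0,0,\operatorname{sign}(\zeta-\zeta^*))$ otherwise. Define

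$$F=\tfrac12F_0+\tfrac\delta8H,\qquad f(u,v)=\inf_{r>0}\ \sup_{u'\in C,\ \|u'-u\|\le r}\langle F(u'),v-u'\rangle.$$

The oracle returns $F(u)$.

*The hypotheses.* We have $\|F\|\le1$. Hence $f(u,u)=0$, the function $f(u,\cdot)$ is convex and $1$-Lipschitz, and (2.1) holds. The function $f(\cdot,v)$ is upper semicontinuous by its definition. For $u\ne z$,

$$f(u,z)\le-\tfrac\delta8\min\{\rho,\|u-z\|^2\}<0.$$

Letting $u'$ tend to $z$ along the segment from $v$ shows that $f(z,v)\ge0$. Thus $z$ is the only solution, and Condition P holds.

*A point blind to $b_n$ is not a local $d^{-2}$-solution.* At such a point $u$ we have $\psi(x)\le n$. Since $\psi$ is $8n^{3/2}$-Lipschitz, it varies by less than $1$ on the ball $U$ of radius $2d^{-2}$ about $u$. So at most two stages occur in $U$. They are consecutive, and they are at most $n$.

Let $v$ have $x$-part $x^*$, part $y_i^*$ in the block of $y^{i\bmod2}$ for each such stage $i$, and zeros elsewhere. Then $v\in C$. For $u'\in U\cap C$ in case 2, with relevant block $y'$,

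$$\langle F_0(u'),v-u'\rangle\le\langle\delta\hat y'-e_{ij},y_i^*\rangle\le\delta/2-4\delta<-2\delta.$$

In case 3 the same quantity equals $\langle b_a,x'-x^*\rangle<-2\delta$. Since $\|H\|\le2$, we obtain $\langle F(u'),v-u'\rangle\le-\delta/2$ on $U\cap C$. Thus $f(u',v)\le-\delta/2<-d^{-2}$ whenever $\|u'-u\|\le d^{-2}$.

*The output is usually blind to $b_n$.* First modify the oracle by using the sign formula for $H$ everywhere, with $\operatorname{sign}0=1$. Condition on $\zeta^*$, and order the hidden vectors as in (3.8) with $m=n$. Condition (i) of Lemma 2.6 holds because $k-n\ge4n\ell$.

For (ii), let the query be blind to all vectors after position $t$, and let $b_p$ be the first of the $b_a$ after that position. For $a\ge p$, the $a$-th term in $\psi$ equals $a$. Hence all terms of $\psi$ are known, and the stage is at most $p$.

If the stage is less than $p$, only the first $t$ vectors are needed. If it equals $p$, the vector in position $t+1$ is either $b_p$ or some $e_{pj}$. In the latter case, rule 2 applies with an index at most $j$. In both cases the first $t+1$ vectors determine the answer. By Lemma 2.6, the output of the modified run is blind to $b_n$ with probability at least $7/8$.

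It remains to compare the two oracles. Fix the frames and the random seed. The modified run is then determined by a sequence of at most $SQ$ signs. As $\zeta^*$ varies, at most $SQ\,2^{SQ}$ different values of $\zeta$ are queried. The probability that $\zeta^*$ lies within $\rho$ of one of them is at most $4\rho SQ\,2^{SQ}=1/8$. Outside this event the modified and true runs coincide.

The success probability on the random problem is therefore at most $1/4$, and the same holds for some realization. □

*Remark 3.10.* Suppose that $f_i(u,v)=\langle F_i(u),v-u\rangle$, that the oracle returns $F_i(u)$, and that each $F_i$ is $L$-Lipschitz with $L\ge1$. Assume Condition M or P. As in [1], the inner procedure of Algorithm 3.2 can then be replaced by two queries.

Indeed, if $\langle F_i(c),v-c\rangle<-\varepsilon$ for some $v\in C$, put $u=c+\frac{\varepsilon}{8L}(v-c)$. Then $\langle F_i(u),v-c\rangle\le-\varepsilon/2$, and hence $\langle F_i(u),z-c\rangle\le-\varepsilon^2/(16L)$. So $O(d\ln(L/\varepsilon))$ rounds suffice for every $m$, with one processor for each problem. The factor $m$ in Theorem 3.4 and the second factor $d$ in Theorem 3.9 thus disappear for operators with a polynomially bounded Lipschitz constant.

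## Conclusions

For nonsmooth monotone systems with $m\le\sqrt d/(768\ln d)$, at accuracy $d^{-2}$, assigning one processor to each problem improves the worst-case deterministic number of rounds by at most a logarithmic factor. With randomization and polynomially many processors, about $\sqrt d$ monotone problems still require nearly $d^{3/4}$ rounds. Under the assumptions that [8] places on the $f_i$, the number of rounds needed for a local solution is $d^2$ up to logarithmic factors, even with polynomially many processors. We leave open whether the exponent $3/4$ is optimal, and whether Theorem 3.4 extends to randomized algorithms or to larger $m$.
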